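\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\rr}{\mathbb R}
\newcommand{\nn}{\mathbb N}
\newcommand{\ind}{\mathcal I}
\newcommand{\Sw}{\overline{\mathrm{Sw}}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\FR}{F^{\mathcal R}}
\newcommand{\FS}{\mathcal S}
\newcommand{\Mat}{\mathbf M}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{A Short Convergence Proof for Policy Iterations\\ with Piecewise Quadratic Lyapunov Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adj\'e bounds the reachable values of a piecewise affine system by a policy iteration started from a piecewise quadratic Lyapunov function. His main theorem says that the iterates decrease to a valid bound, which is a fixed point of the relaxed functional if optimal multipliers exist at every iterate. We give a shorter, self-contained proof. It applies to any feasible solution of the semidefinite program defining the Lyapunov function, where the original assumes an optimal one. An example shows that the decrease need not be strict in every coordinate, and that the limit need not be the smallest fixed point.
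\end{abstract}

\section{Introduction}
To certify that a numerical program never overflows, one needs bounds on its variables that hold along every execution. A loop that selects an affine assignment by affine tests is a piecewise affine discrete-time system, so the task is to enclose the values that this system can reach.

Policy iteration comes from dynamic programming~\cite{How60} and was brought to static analysis by Costan et al.~\cite{CGG05}. It was extended to relational domains in~\cite{GGTZ07} and to quadratic templates in~\cite{AGG12,GSA12}. Convergence to a fixed point was established, under technical conditions, for Lagrangian relaxations in~\cite{Adj15b} and for sums-of-squares relaxations in~\cite{AGM15}. The paper~\cite{MS26} discusses both the descending method considered here and its ascending counterpart.

Piecewise quadratic Lyapunov functions give a first bound on the reachable values~\cite{AG15}. In~\cite{Adj15}, Adj\'e improves this bound by policy iteration. His main result is the convergence theorem~\cite[Th.~2]{Adj15}. Its proof first shows that the initial bound is valid (Prop.~8 there). This rests on three parts of his Prop.~4: a block matrix inequality, an estimate drawn from his boundedness theorem, and an equality argued by perturbing an optimal solution. The proof then uses weak duality (Prop.~6), and the monotonicity and upper semicontinuity of the relaxed functional (Prop.~7).

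Our main contribution is a proof that uses none of these results. The largest saving is in the initialization. We attach one residual polynomial to each template and cell. Adding it to the Lyapunov constraints treats the initial set and the transitions at once, for all templates, with no matrix computation and no appeal to optimality. Three of the four assertions of the theorem are then read from one chain of inequalities, and the fourth follows by exchanging two infima. As a by-product, a variant with suitably chosen near-optimal multipliers converges to a fixed point even when optimal ones do not exist (Prop.~\ref{inexact}).

Several ingredients are borrowed. Writing certificates as polynomials is standard in sums-of-squares methods, as in~\cite{AGM15}. The initial multiplier, and the comparison of an iterate with the image of its predecessor, both occur in~\cite{Adj15}. Lemma~\ref{descent} is Tarski's argument~\cite{Tar55} combined with the usual descent step~\cite{CGG05,GGTZ07}. Exchanging infima along a decreasing sequence is classical in dynamic programming~\cite{Ber77}.

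\subsubsection*{Notations}
We write $[d]=\{1,\dots,d\}$. Inequalities, minima and infima of vectors are coordinatewise, and $u\lneq v$ means that $u\le v$ and $u\ne v$. The Euclidean norm is $\|\cdot\|$, the vector of ones is $\mathbf 1$, and $\inf\emptyset=+\infty$.

\section{Piecewise affine discrete-time systems}
Let $(X^i)_{i\in\ind}$, with $0\notin\ind$, be a finite partition of $\rr^d$ into convex polyhedra. Let $f^i:\rr^d\to\rr^d$ be affine maps and let $X^0$ be a nonempty polytope. The trajectories are given by
\[
x_0\in X^0,\qquad x_{n+1}=f^i(x_n)\ \text{ when } x_n\in X^i .
\]
Each $X^i$, $i\in\ind\cup\{0\}$, is described by finitely many inequalities $h\ge0$ or $h>0$ with $h$ affine. Let $G^i$ consist of these functions $h$ and the constant $1$. We set
\[
X^{ij}=X^i\cap (f^i)^{-1}(X^j),\qquad
\Sw=\{(i,j)\in\ind^2\mid X^{ij}\neq\emptyset\},\qquad
\In=\{i\in\ind\mid X^i\cap X^0\ne\emptyset\}.
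\]

\section{Piecewise quadratic Lyapunov functions}
For a finite set $G$ of affine functions, let $K(G)$ be the convex cone generated by the squares of all affine functions and the products $gh$ with $g,h\in G$. We use the cones
\[
K^i=K(G^i),\qquad K^{i0}=K(G^i\cup G^0),\qquad K^{ij}=K\big(G^i\cup\{h\circ f^i\mid h\in G^j\}\big).
\]
Their elements are nonnegative on $X^i$, $X^i\cap X^0$ and $X^{ij}$ respectively. Inspecting the generators gives
\begin{equation}\label{rules}
r\in K^i\implies r\in K^{i0},\qquad\qquad r\in K^j\implies r\circ f^i\in K^{ij}.
\end{equation}

\begin{definition}[Computable piecewise quadratic Lyapunov function]\label{pql}
Such a function is given by polynomials $L^i(x)=x^\intercal P^ix+2x^\intercal q^i$, $i\in\ind$, and reals $\alpha,\beta$ with
\begin{align}
\beta-\alpha+L^i-\|x\|^2&\in K^i &&(i\in\ind),\label{bound}\\
L^i-L^j\circ f^i&\in K^{ij} &&((i,j)\in\Sw),\label{decay}\\
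\alpha-L^i&\in K^{i0} &&(i\in\In).\label{init}
\end{align}
\end{definition}

These are the semidefinite constraints of~\cite{Adj15} written as polynomials; the appendix matches the two notations. That paper further assumes that $\alpha+\beta$ is minimal subject to $\alpha,\beta\ge0$, and that $\alpha>0$. We fix \emph{any} data satisfying Def.~\ref{pql}.

\section{Sublevel model}
The templates are the squared coordinates and the Lyapunov function:
\[
p^i(x)=\big(x_1^2,\dots,x_d^2,L^i(x)\big),\qquad p(x)=p^i(x)\ \text{ for } x\in X^i .
\]
A vector $v\in\rr^{d+1}$ represents the set $\{x\mid p(x)\le v\}$. The initial set enters through the vector $\xi$ defined by $\xi_k=\sup_{x\in X^0}p_k(x)>-\infty$ for $k\in[d+1]$.

\section{Policy iteration algorithm}
\subsection{Relaxed functional}
For $(i,j)\in\Sw$, $k\in[d+1]$, a multiplier $\lambda\in\rr_+^{d+1}$ and $v\in\rr^{d+1}$, let
\begin{gather}
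F^\lambda_{ij,k}(v)=\lambda\cdot v+\inf\{\gamma\in\rr\mid \gamma+\lambda\cdot p^i-p^j_k\circ f^i\in K^{ij}\},\label{affine}\\
\FR_{ij,k}(v)=\inf_{\lambda\ge0}F^\lambda_{ij,k}(v),\qquad
\FR_k(v)=\max\Big\{\xi_k,\ \max_{(i,j)\in\Sw}\FR_{ij,k}(v)\Big\}.\label{relaxed}
\end{gather}
The relaxed functional is $\FR=(\FR_1,\dots,\FR_{d+1})$.

The next remark explains its purpose and is not needed for the theorem. Evaluating the polynomial in~\eqref{affine} at $x\in X^{ij}$ gives
\begin{equation}\label{sound}
F^\lambda_{ij,k}(v)\ge p_k(f^i(x))+\lambda\cdot(v-p(x)).
\end{equation}
Hence, if $\FR(v)\le v$, induction on $n$ shows that $p(x_n)\le v$ along every trajectory.

\subsection{Policy definition}
A \emph{policy} $\pi$ assigns a multiplier $\pi_{ij,k}\in\rr_+^{d+1}$ to each $(i,j)\in\Sw$ and $k\in[d+1]$. It defines a map $F^\pi\ge\xi$ by
\[
F^\pi_k(v)=\max\Big\{\xi_k,\ \max_{(i,j)\in\Sw}F^{\pi_{ij,k}}_{ij,k}(v)\Big\}.
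\]
Each $F_k^\pi$ is a finite maximum of nondecreasing affine functions, or is identically $+\infty$. So $F^\pi$ is nondecreasing and continuous. The terms of the maximum have independent multipliers and can be minimized separately, so
\begin{equation}\label{envelope}
\FR=\inf_\pi F^\pi .
\end{equation}
A policy is \emph{optimal at $v$} if each of its multipliers attains the infimum in~\eqref{relaxed}. In that case $F^\pi(v)=\FR(v)$. Let $\FS$ be the set of vectors at which an optimal policy exists; this is the \emph{selection property}.

\begin{definition}[Policy iteration]\label{run}
A run starts from $w^0=(\beta,\dots,\beta,\alpha)$ and makes one of two moves for each $l\in\nn$.
\begin{itemize}
\item \emph{Step:} choose $\pi$ with $F^\pi(w^l)=\FR(w^l)$, and let $w^{l+1}$ be the smallest fixed point of $F^\pi$ in $\rr^{d+1}$.
\item \emph{Halt:} set $w^{l+1}=w^l$. This is allowed only if $w^l\notin\FS$ or $\FR(w^l)=w^l$.
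\end{itemize}
\end{definition}
Every execution of~\cite[Algorithm~1]{Adj15} is a run, once it is continued by a constant sequence after it returns.

\subsection{Analysis of the algorithm}
\paragraph*{Initialization}
The Lyapunov constraints are used only here.

\begin{lemma}\label{start}
Let $\pi$ be the policy whose multipliers all equal $e=(0,\dots,0,1)$. Then $F^\pi(w^0)\le w^0$.
\end{lemma}
\begin{proof}
The residual $r^i_k=w^0_k-\alpha+L^i-p^i_k$ lies in $K^i$. Indeed, it is zero for $k=d+1$, and for $k\le d$ it is the polynomial in~\eqref{bound} plus $\sum_{m\ne k}x_m^2$. By~\eqref{rules}, \eqref{init} and~\eqref{decay},
\begin{align*}
w^0_k-p^i_k&=(\alpha-L^i)+r^i_k\ \in K^{i0} &&(i\in\In),\\
(w^0_k-\alpha)+L^i-p^j_k\circ f^i&=(L^i-L^j\circ f^i)+r^j_k\circ f^i\ \in K^{ij} &&((i,j)\in\Sw).
\end{align*}
The first line gives $\xi_k\le w^0_k$. The second gives $F^e_{ij,k}(w^0)\le\alpha+(w^0_k-\alpha)=w^0_k$.
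\end{proof}

\paragraph*{Smallest fixed point of a policy}
One argument both constructs the next iterate and locates it.

\begin{lemma}\label{descent}
If $w\in\rr^{d+1}$ and $F^\pi(w)\le w$, then $F^\pi$ has a smallest fixed point $u\in\rr^{d+1}$, and
\begin{equation}\label{chain}
\xi\le\FR(u)\le u\le F^\pi(w)\le w .
\end{equation}
\end{lemma}
\begin{proof}
The set $D=\{v\in\rr^{d+1}\mid F^\pi(v)\le v\}$ contains $w$ and all fixed points of $F^\pi$. It is bounded below by $\xi$, and $F^\pi$ maps it into itself by monotonicity. Let $u=\inf D$. For $v\in D$ we have $F^\pi(u)\le F^\pi(v)\le v$, so $F^\pi(u)\le u$. Thus $F^\pi(u)$ and $F^\pi(w)$ both lie in $D$, and both are at least $u$. Hence $F^\pi(u)=u\le F^\pi(w)$. Finally, $\xi\le\FR(u)\le F^\pi(u)$.
\end{proof}

\paragraph*{Convergence}
We can now prove~\cite[Th.~2]{Adj15}.

\begin{theorem}\label{main}
For any data satisfying Def.~\ref{pql}, the smallest fixed points required in Def.~\ref{run} exist, and every run has the following properties.
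\begin{enumerate}
\item $\FR(w^l)\le w^l$ for all $l$.
\item $w^{l+1}\le w^l$ for all $l$. If $w^l\in\FS$, then either $w^{l+1}=w^l$ and $\FR(w^l)=w^l$, or $w^{l+1}\lneq w^l$.
\item $\xi\le w^l\le w^0$ for all $l$.
\item The sequence has a limit $w^\infty$, and $\FR(w^\infty)\le w^\infty$. If every $w^l$ lies in $\FS$, then $\FR(w^\infty)=w^\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{start} gives $\xi\le\FR(w^0)\le w^0$. If a step is taken from $w^l$ with $\FR(w^l)\le w^l$, then Lemma~\ref{descent} shows that $w^{l+1}$ exists and that
\begin{equation}\label{interlace}
\xi\le\FR(w^{l+1})\le w^{l+1}\le\FR(w^l)\le w^l .
\end{equation}
A halt changes nothing, and a halt at a point of $\FS$ also satisfies~\eqref{interlace}, because that point is fixed. Assertions 1--3 follow by induction.

In particular, $w^l$ decreases to a finite limit $w^\infty$. Each $F^\pi$ is nondecreasing and continuous, so~\eqref{envelope} gives
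\begin{equation}\label{swap}
\FR(w^\infty)=\inf_\pi\,\inf_l F^\pi(w^l)=\inf_l\,\inf_\pi F^\pi(w^l)=\inf_l\FR(w^l).
\end{equation}
The right-hand side is at most $w^\infty$ by assertion~1. If every $w^l$ lies in $\FS$, it is at least $w^\infty$ by~\eqref{interlace}.
\end{proof}

In~\cite{Adj15}, assertion~2 is printed with the sign $<$, and the proof there establishes $\lneq$. This is the correct reading: strict decrease in every coordinate is false, as Section~\ref{example} shows.

Lemma~\ref{descent} does not require an optimal policy. This allows a variant without the selection property.

\begin{proposition}\label{inexact}
Take any data satisfying Def.~\ref{pql}, and positive reals $\varepsilon_l\to0$. Starting from $w^0$, one can always choose a policy $\pi^l$ with
\[
F^{\pi^l}(w^l)\le\min\{w^l,\ \FR(w^l)+\varepsilon_l\mathbf 1\}
\]
and let $w^{l+1}$ be the smallest fixed point of $F^{\pi^l}$. Every such sequence satisfies $\FR(w^l)\le w^l$ and decreases to a fixed point of $\FR$.
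\end{proposition}
The proof is given in the appendix.

\section{Example}\label{example}
Let $d=2$ and $z=(0,\frac12)$. Let $X^0=[-1,1]\times\{0\}$, described by $1\pm x_1\ge0$ and $\pm x_2\ge0$, and let
\[
f^1\equiv0\ \text{ on } X^1=\{x_2<\tfrac12\},\qquad f^2\equiv z\ \text{ on } X^2=\{x_2\ge\tfrac12\}.
\]
Then $\Sw=\{(1,1),(2,2)\}$ and $\In=\{1\}$. The data $L^1=L^2=\|x\|^2$, $\alpha=\beta=1$ satisfy Def.~\ref{pql}, because
\[
x_2^2-\tfrac14=(x_2-\tfrac12)^2+(x_2-\tfrac12)\in K^{22},\qquad
1-\|x\|^2=(1-x_1)(1+x_1)+x_2(-x_2)\in K^{10}.
\]
They also meet the optimality assumption of~\cite{Adj15}. Indeed, for any feasible data, \eqref{decay} gives $L^1(t,0)\ge0$ for all $t$, so $L^1(t,0)=at^2$ for some $a$. Then~\eqref{bound} gives $a\ge1$ and $\beta\ge\alpha$, while~\eqref{init} gives $\alpha\ge a$. Hence $\alpha+\beta\ge2$.

Here $\xi=(1,0,1)$ and $p(z)=(0,\frac14,\frac14)$. The zero multiplier gives $F^0_{11,k}\equiv0$ and $F^0_{22,k}\equiv p_k(z)$. By~\eqref{sound} at $x=0$ and $x=z$, the zero policy is optimal at every $v\ge p(z)$, and it is the only optimal policy at $w^0$. It yields
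\[
w^0=(1,1,1),\qquad w^1=(1,\tfrac14,1)=\FR(w^1),
\]
and the algorithm returns $w^1$. Only one coordinate has decreased.

Moreover, $w^1$ is not the smallest fixed point. Since $x_2^2-\frac14\in K^{22}$, the multiplier $\lambda=(0,t,0)$ gives $F^\lambda_{22,k}(\xi)\le p_k(z)-t/4$ for all $t\ge0$. So $\FR_{22,k}(\xi)=-\infty$, and $\FR(\xi)=\xi\lneq w^1$. Descending policy iteration is known to miss the smallest fixed point in general (see~\cite{MS26}). The example shows that this also happens here. The conjecture of best precision in~\cite[Sect.~7]{Adj15} therefore fails if it is meant for every optimal Lyapunov function.

\section{Conclusion and future work}
The convergence theorem follows from the residuals of Lemma~\ref{start}, the chain~\eqref{interlace} and the exchange~\eqref{swap}. Feasibility of the Lyapunov constraints is enough. The argument gives no rate of convergence. It would also be useful to find checkable conditions on the system under which the limit is the smallest fixed point.

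\section*{Appendix}
\paragraph*{Matrix notation}
We check that our definitions describe the same objects as~\cite{Adj15}. For a polynomial $q$ of degree at most two, let $\Mat(q)$ be the symmetric matrix of the quadratic form $(t,x)\mapsto t^2q(x/t)$, extended by continuity to $t=0$. Then $q\ge0$ on $\rr^d$ exactly when $\Mat(q)\succeq0$. By the spectral theorem, this holds exactly when $q$ is a sum of squares of affine functions.

Let the rows of a matrix $E$ be the coefficients of the members $g_a$ of $G$. For symmetric $Y$, we have $E^\intercal YE=\Mat(\sum_{a,b}Y_{ab}g_ag_b)$. Also $E^\intercal ZE\succeq0$ whenever $Z\succeq0$. Therefore
\[
q\in K(G)\iff \Mat(q)-E^\intercal(Y+Z)E\succeq0\ \text{ for some symmetric $Y\ge0$ (entrywise) and } Z\succeq0 .
\]
The matrices $E^i,E^{ij},E^{i0}$ of~\cite{Adj15} correspond to our cones $K^i,K^{ij},K^{i0}$, so our \eqref{bound}--\eqref{init} are the constraints (16)--(18) there. Our~\eqref{affine} is the formula (22) there, with the supremum written as a least upper bound $\gamma$. Our $\FR_{ij,k}$ is the value of the program (21) there, by the substitution $\eta=\lambda\cdot v+\gamma$. Our $\xi_k$ is written $X^0_k$ there, and we number the iterates as in the proof of~\cite[Th.~2]{Adj15}.

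Finally, $X^0\ne\emptyset$ follows from the assumptions of~\cite{Adj15}. Otherwise~\eqref{init} would be void, and an optimal $\alpha>0$ could be lowered to $0$.

\begin{proof}[Proof of Proposition~\ref{inexact}]
Suppose that $w^l$ has been constructed. Some policy $\sigma$ satisfies $F^\sigma(w^l)\le w^l$: take that of Lemma~\ref{start} if $l=0$, and $\pi^{l-1}$ otherwise. In particular $\xi\le\FR(w^l)\le w^l$. For each $k$, \eqref{envelope} provides a policy $\tau$ with $F^\tau_k(w^l)\le\FR_k(w^l)+\varepsilon_l$. Copy the multipliers of index $k$ from whichever of $\sigma$ and $\tau$ gives the smaller $k$th coordinate at $w^l$. Doing so for every $k$ defines a suitable $\pi^l$.

For any suitable $\pi^l$, Lemma~\ref{descent} provides $w^{l+1}$ with $\xi\le w^{l+1}\le w^l$. The sequence therefore has a limit $w^\infty$, and~\eqref{swap} gives $\FR(w^\infty)\le w^\infty$. Conversely, every policy $\pi$ satisfies
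\[
w^{l+1}\le F^{\pi^l}(w^l)\le F^\pi(w^l)+\varepsilon_l\mathbf 1 .
\]
Letting $l\to\infty$ and then taking the infimum over $\pi$ gives $w^\infty\le\FR(w^\infty)$.
\end{proof}

\end{document}
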